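# Conditional Limits on High Dimensional $r$-nets and Greedy Permutations

Claude

*Autonomous unpublished manuscript*

## Abstract

Avarikioti, Ryser, Wang and Wattenhofer compute $(1+\epsilon)$-approximate $r$-nets, $k$th-smallest nearest neighbor distances and greedy permutations in high dimensional $\ell_1$ and $\ell_2$ spaces in roughly $n^{2-\alpha}$ time, where $\alpha$ vanishes with $\epsilon$. We study whether it has to vanish.

Assuming the Hitting Set Conjecture, for every $\delta>0$ there is a constant $\epsilon>0$ such that $(1+\epsilon)$-greedy permutations cannot be computed in time $\tilde O(n^{2-\delta})$. This holds in dimension $O(\log n)$ and with spread arbitrarily close to $1$. The best previous bound we know of for constant $\epsilon$ is $n^{1.5-\delta}$, under SETH.

We then characterize when each problem admits an exponent below $2$ that is independent of $\epsilon$. Nets do if and only if approximate closest pair does. Greedy permutations do if and only if, in addition, the Hitting Set Conjecture fails. The $k$th-smallest nearest neighbor distance does if and only if the Orthogonal Vectors Conjecture fails. Finally, under a non-uniform version of the latter conjecture, such an exponent for nets would make the Gilbert–Varshamov bound for balanced binary codes tight up to a constant factor, for infinitely many lengths.

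## 1 Introduction

A clustering can be summarized by a set of prototypes. An *$r$-net* is such a summary at one resolution: its points are at least $r$ apart, and every data point lies within $r$ of one of them. A *greedy permutation* gives a summary at all resolutions, since it orders the data so that every prefix is a net.

Both are easy to compute in quadratic time. In high dimensions, the subquadratic algorithms allow an error factor $1+\epsilon$, and their exponent approaches $2$ as $\epsilon$ shrinks. An algorithm running in time $f(\epsilon)\,n^{1.99}$, for some function $f$, would be a qualitative improvement. This paper asks whether one exists.

Throughout, the input consists of $n$ points in $\mathbb R^d$ under the $\ell_1$ or $\ell_2$ norm. Its *spread* $\Phi$ is the ratio of the largest to the smallest distance. Algorithms are randomized and correct with high probability. The notation $\tilde O$ hides polylogarithmic factors in $n$ and arbitrary functions of constants such as $\epsilon$.

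We say that a problem has *saving* $\delta\in(0,1]$ if, for every constant $\epsilon>0$, it can be solved in time $\tilde O(dn+n^{2-\delta})$. For greedy permutations we allow an additional factor $1+\log\Phi$. A problem with a saving is *uniformly subquadratic*.

We use two standard conjectures about lists $A,B$ of $n$ subsets of a universe of size $c\log n$.

- *Orthogonal Vectors* (OV) asks whether some $a\in A$ and $b\in B$ are disjoint.
- *Hitting Set* (HS) asks whether some $b\in B$ intersects every $a\in A$.

The conjectures OVC and HSC state that for every $\delta>0$ there is a $c$ for which the respective problem has no randomized $O(n^{2-\delta})$ time algorithm. The Strong Exponential Time Hypothesis (SETH) implies OVC [Wil05]. HSC was formulated in [AVW16] and also implies OVC.

### 1.1 Related Work

Greedy permutations are the basis of the $k$-center algorithm of [Gon85]. Subquadratic approximations in high dimensions were given in [EHS15], using locality sensitive hashing and with no dependence on the spread. Faster nets followed in [AEKP17].

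Building on the polynomial method of [ACW16], the authors of [ARWW19] reached time $\tilde O(dn+n^{2-\alpha})$ with $\alpha=\Omega(\epsilon^{1/3}/\log(1/\epsilon))$ for the three problems studied here. For greedy permutations they pay an extra factor $\log\Phi$. They ask for a lower bound on the construction of nets. In discussing the spread, they also suggest that greedy permutations are closely tied to all nearest neighbors.

Rubinstein [Rub18] showed under OVC that approximate *bichromatic* closest pair is not uniformly subquadratic. Chen and Williams [CW19] proved the converse. Our problems have no colors, so these results do not apply directly.

For the monochromatic closest pair, Karthik and Manurangsi [KM19] rule out time $n^{2-\delta}$ for exact algorithms under SETH, but only time $n^{1.5-\delta}$ for constant $\epsilon$. Closing this gap is their Open Question 1.2. Each of our three problems solves closest pair, and to our knowledge $n^{1.5-\delta}$ was the best lower bound for each of them at constant $\epsilon$.

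Near-quadratic bounds are also known for exact all nearest neighbors [Wil18] and, under HSC, for reporting a near-optimal Chamfer assignment between two given sets [BIJSW23].

### 1.2 Our Contribution

Our main result is Theorem 4. Under HSC, for every $\delta>0$ there is a constant $\epsilon$ for which $(1+\epsilon)$-greedy permutations cannot be computed in time $\tilde O(n^{2-\delta})$. The hard inputs are Boolean, have dimension $O(\log n)$, and have spread arbitrarily close to $1$. Removing the factor $\log\Phi$ therefore cannot avoid the bound.

We complement this with converses, which hold for both norms.

| $(1+\epsilon)$-approximate problem | Uniformly subquadratic if and only if | Theorem |
|---|---|---|
| $r$-net | closest pair is | 1 |
| $k$th-smallest nearest neighbor distance | OVC is false | 3 |
| greedy permutation | closest pair is, and HSC is false | 5 |

By the first row, ruling out a saving for nets is the same task as answering the question of [KM19]. We do not achieve this from SETH alone. We do show that, under non-uniform OVC, it suffices to have balanced binary codes that beat the Gilbert–Varshamov rate by an unbounded factor at all large lengths (Theorem 2). The framework of [KM19] needs nested codes with many minimum weight words, whereas ours needs only the rate.

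Two adaptations of known reductions are proved in the appendix.

## 2 Approximate $r$-nets

We first reduce nets to closest pair in Hamming space, and then transfer the reduction to $\ell_1$ and $\ell_2$. The section ends with the connection to codes.

**Definition 1.** A *$(1+\epsilon)$-approximate $r$-net* of $X$ is a subset whose points are pairwise at distance at least $r$, such that every point of $X$ is within $(1+\epsilon)r$ of the subset. The problem *closest pair* is to distinguish, given $X$ and $r$, whether some two points are at distance at most $r$ or all are at distance at least $(1+\epsilon)r$.

### 2.1 Approximate $r$-nets in Hamming Space

Here points lie in $\{0,1\}^D$ with $D\le c\log n$, and two points may carry the same string. We write $\beta(x,y)=\|x-y\|_1/D$.

**Definition 2.** Given a constant gap $\eta>0$ and a threshold $t\in[0,1-\eta]$, a pair is *close* if $\beta\le t$ and *far* if $\beta\ge t+\eta$. It is *near* if it is not far.

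A closest pair algorithm for either norm distinguishes sets with a close pair from sets in which all pairs are far. Indeed, the two Hamming distances differ by a factor of at least $1+\eta$, and repeated strings are found by sorting.

For later use, we solve a more general task than building a net: we extend a given set $S$ of centers. A *search* takes two sets $H$ and $S'$. It returns a point of $H$ that is close to no point of $S'$, or reports that none exists.

#### Sparsification

As in [AEKP17, ARWW19], we begin by making near pairs rare. Those algorithms turn random points into centers. With prescribed centers this is not possible, because a random point may be close to $S$. The searches overcome this.

**Lemma 1.** *Let $|S|+|U|\le n$, let all pairs in $S$ be far, and let $0<\gamma\le1/3$. With $O(n^\gamma)$ searches and additional time $\tilde O(n^{1+2\gamma})$, we can compute disjoint sets $N,U'\subseteq U$ such that:*

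1. *$S\cup N$ contains no close pair;*
2. *every point of $U\setminus(N\cup U')$ is near a point of $S\cup N$;*
3. *every point of $U'$ is far from every point of $N$;*
4. *$S\cup U'$ contains $O(n^{2-\gamma})$ near pairs.*

*If $S=\emptyset$, no searches are needed.*

*Proof.* Let $\Delta=n^{1-\gamma}$, and start with $U'=U$ and $N=\emptyset$. We proceed in rounds. In each round, compare every point of $U'$ with $O(n^\gamma\log n)$ uniform samples from $U'$. By the Chernoff bound, this yields a set $H\subseteq U'$ that contains every point near at least $2\Delta$ points of $U'$, and only points near at least $\Delta$ of them.

Search for a point $u\in H$ that is close to no point of $S\cup N$. If one is found, move it to $N$, delete from $U'$ all points near it, and start a new round. At least $\Delta$ points leave $U'$, so this happens at most $n^\gamma$ times. If none is found, delete $H$ from $U'$ and stop. Every remaining point is now near fewer than $2\Delta$ points of $U'$.

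Finally, sample $O(n^\gamma\log n)$ points of $S$ and delete from $U'$ all points near a sample. With high probability, every survivor is near at most $\Delta$ points of $S$. Since $S$ has no near pairs, property 4 follows. Properties 1–3 hold after every step.

If $S=\emptyset$, then by property 3 any point of $H$ answers the search. ∎

#### Listing Close Pairs

The next lemma takes the place of the distance matrix of [ARWW19]. It uses the familiar reduction from listing to detection by splitting the input into blocks.

**Lemma 2.** *Suppose closest pair has saving $\delta$. Given at most $n$ points with $O(n^{2-\gamma})$ near pairs, for a constant $0<\gamma\le 1/3$, we can list all close pairs in time $\tilde O(n^{2-\gamma\delta/3})$.*

*Proof.* Let $g=\lceil n^{\gamma/3}\rceil$, and place the points at random into $\lceil n/g\rceil$ blocks of $g$ slots. Run the closest pair algorithm on the union of every two blocks, repeating it to make errors unlikely. Whenever it reports a close pair, inspect the union by brute force. This finds all close pairs, and every inspected union contains a near pair.

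A fixed near pair lies in exactly one union, unless both of its points share a block. That has probability $O(g/n)$, and the pair then lies in $O(n/g)$ unions. The expected number of inspections is therefore $O(n^{2-\gamma})$, and the expected time is
$$\tilde O\big((n/g)^2g^{2-\delta}+n^{2-\gamma}g^2\big)=\tilde O(n^{2-\gamma\delta/3}).$$
Restarting runs that exceed twice this bound gives the claim with high probability. ∎

#### Building a Net

**Lemma 3.** *Suppose closest pair has saving $\delta$, and let $S,U,\gamma$ be as in Lemma 1. We can compute $N\subseteq U$ such that $S\cup N$ has no close pair and every point of $U\setminus N$ is near a point of $S\cup N$. This takes time $\tilde O(n^{1+2\gamma}+n^{2-\gamma\delta/3})$, plus $O(n^\gamma)$ searches if $S\neq\emptyset$.*

*Proof.* Apply Lemma 1, and list the close pairs of $S\cup U'$ with Lemma 2. Discard the points of $U'$ that are close to a point of $S$. Among the rest, greedily choose a maximal set without a close pair and add it to $N$. Properties 1 and 3 give the packing condition. Property 2 and maximality give the covering condition. ∎

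### 2.2 Approximate $r$-nets in Euclidean Space

We use the following standard embedding.

**Lemma 4** ([ACW16]; see also [ARWW19, Section 2]). *For every $\epsilon\in(0,1]$ there are constants $c,\eta>0$ such that the following holds in $\ell_1$ and in $\ell_2$. Given $X$ and $r$, in time $\tilde O(dn)$ we can compute a threshold $t$ and a map from $X$ to $\{0,1\}^D$ with $D\le c\log n$. With high probability, all pairs at distance at most $r$ become close, and all pairs at distance at least $(1+\epsilon)r$ become far.*

**Theorem 1.** *If approximate $r$-nets have saving $\delta$, so does closest pair. If closest pair has saving $\delta$, then approximate $r$-nets have saving $\delta/9$.*

*Proof.* For $\epsilon\le1$, compute a $(1+\epsilon/3)$-approximate net of radius $(1+\epsilon/3)r$. If two points are within distance $r$, the net omits one of them. If all distances are at least $(1+\epsilon)r>(1+\epsilon/3)^2r$, it contains every point.

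For the second claim, apply Lemma 4 and then Lemma 3 with $S=\emptyset$ and $\gamma=1/3$. Pairs that are not close have original distance above $r$. Pairs that are near have original distance below $(1+\epsilon)r$. ∎

### 2.3 A Lower Bound from Codes

All our lower bounds start from two promise problems on sets $A,B\subseteq\{0,1\}^D$ of at most $n$ points.

- **Pair:** distinguish whether some pair in $A\times B$ is close or all such pairs are far.
- **Cover:** distinguish whether every $b\in B$ is close to some $a\in A$, or some $b\in B$ is far from every $a\in A$.

*Non-uniform OVC* is OVC for algorithms with advice. The advice depends only on the input size, and its length counts towards the running time.

**Lemma 5** (after [Rub18]). *Under OVC, for every $\delta>0$ there are constants $c,\eta$ for which Pair cannot be solved in time $\tilde O(n^{2-\delta})$. The same holds for Cover under HSC, and for Pair with advice under non-uniform OVC.*

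A code $\mathcal C\subseteq\{\pm1\}^L$ is *$\tau$-balanced* if $|\langle u,v\rangle|\le\tau L$ for all distinct $u,v\in\mathcal C$. Let $M(L,\tau)$ be the largest size of such a code, and let
$$R(\tau)=\liminf_{L\to\infty}\frac{\log_2M(L,\tau)}{L}.$$
Random codes give the Gilbert–Varshamov bound $R(\tau)=\Omega(\tau^2)$. The known upper bound is $O(\tau^2\log(1/\tau))$ [MRRW77, Alo09], and closing this gap is a long-standing problem.

Like [KM19], we attach codewords to the points in order to push apart points of the same color. The difficulty is that tags of opposite colors may then be too similar, which creates false close pairs. We prevent this by passing their correlation through a concave quadratic. The quadratic is realized by tensoring and changing a sign, as in the asymmetric embeddings of [Val15].

**Theorem 2.** *Assume non-uniform OVC. If approximate $r$-nets have saving $\delta$, then $R(\tau)\le21\tau^2/\delta$ for all $0<\tau\le1/8$. In particular, if $R(\tau)/\tau^2$ is unbounded as $\tau\to0$, then approximate $r$-nets are not uniformly subquadratic.*

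*Proof.* By Theorem 1, closest pair has saving $\delta$. We show that $R(1/m)\le16/(\delta m^2)$ for all integers $m\ge8$. The theorem follows by taking $m=\lfloor1/\tau\rfloor$, since $\tau\le1/m\le9\tau/8$.

Suppose otherwise, and fix $\Lambda$ with $16/\delta<\Lambda<m^2R(1/m)$. Consider an instance of Pair with arbitrary constants $c,\eta$. Let $L$ be the smallest multiple of $2m$ that is at least $m^2(\log_2n)/\Lambda$. For large $n$ there is a $(1/m)$-balanced code of length $L$ with $n$ words, and we take it as advice.

Give distinct codewords $u_a$ to the points of $A$, and distinct codewords $v_b$ to the points of $B$. Draw $s\in\{\pm1\}^L$ uniformly, and let $w_b$ be the coordinatewise product of $v_b$ and $s$. Define two maps:

- $F(u)$ consists of $8L$ copies of $u$, followed by $m$ copies of $u\otimes u$.
- $G(w)$ consists of $8L$ copies of $w$, followed by $m$ copies of $-w\otimes w$.

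For two tags with inner product $zL$ on the same side, the images have inner product
$$L^2(8z+mz^2)\le 9L^2/m .$$
For tags on opposite sides, they have inner product
$$L^2(8z-mz^2)=L^2\big(16/m-m(z-4/m)^2\big)\le16L^2/m,$$
with equality when $z=4/m$.

Write the input points as $\pm1$ vectors. Close pairs then have inner product at least $\theta=(1-2t)D$. Far pairs have inner product at most $\theta-2\eta D$, and this number is at least $-D$.

Let $\kappa=\lfloor L^2/(mD)\rfloor$. For large $n$ we have $L^2/(2m)\le\kappa D\le L^2/m$. Append $\kappa$ copies of $a$ to $F(u_a)$ and $\kappa$ copies of $b$ to $G(w_b)$. Set $Q=16L^2/m+\kappa\theta$.

If all pairs in $A\times B$ are far, then all inner products among the new vectors are at most $Q-2\kappa\eta D$. For opposite sides this follows from the second display. On the same side they are at most $10L^2/m$, while $Q-2\kappa\eta D\ge15L^2/m$.

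If some pair $(a,b)$ is close, then its new inner product is at least $Q$ whenever $\langle u_a,w_b\rangle=4L/m$. Since $w_b$ is uniform, this event has probability
$$2^{-L}\binom{L}{L/2+2L/m}\ \ge\ \frac{2^{-16L/m^2}}{L+1}=\Omega\big(n^{-16/\Lambda}/\log n\big).$$
Here we used the bound $H_2((1+z)/2)\ge1-z^2$ on the binary entropy.

The new vectors have length at most $(m+9)L^2=O(\log^2n)$. The gap in Hamming distance is $\kappa\eta D\ge\eta L^2/(2m)$, a constant fraction of this length. So closest pair with a constant $\epsilon$ distinguishes the two cases.

Repeating with $\tilde O(n^{16/\Lambda})$ choices of $s$ solves Pair in time $\tilde O(n^{2-\delta+16/\Lambda})$. The exponent is below $2$ and independent of $c$ and $\eta$, contradicting Lemma 5. ∎

## 3 Applications

We turn to two problems that [ARWW19] solve with nets and related tools. For these, the standard conjectures alone give near-quadratic lower bounds. The converses rely on the following lemma.

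**Lemma 6** (after [CW19]). *Let $A,B\subseteq\{0,1\}^D$ have at most $n$ points, with $D=O(\log n)$, and let $\delta\in(0,1]$.*

1. *If OV can be solved in time $O(n^{2-\delta})$ for every $c$, then in time $\tilde O(n^{2-\delta/2})$ we can find a point of $B$ that is close to some point of $A$, or report that none exists.*
2. *If the same holds for HS, then in that time we can find a point of $B$ that is close to no point of $A$, or report that none exists.*

### 3.1 Hard Point Sets

Both lower bounds use one construction. It replaces the colors of an instance of Pair or Cover by distances.

**Lemma 7.** *Let $A,B$ be such an instance, and let $K\ge2$ be an integer constant. In time $\tilde O(n)$ we can map four copies of $A$ and $B$ to a set $X\subseteq\{0,1\}^{O(\log n)}$ with the following property. With high probability, after rescaling, the $\ell_1$ distance between the images of $x$ and $y$ is within $\eta/8$ of*
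$$K+w(x,y)+\beta(x,y),$$
*for all distinct $x,y$, where $w$ is given by:*

| | $B$–$B$ | $A$–$B$ | $A$–$A$ |
|---|---|---|---|
| same copy | 0 | 8 | 12 |
| different copies | 10 | 18 | 22 |

*Proof.* By repeating coordinates, assume that $D\ge C\log n$ for a large constant $C=C(K,\eta)$. We measure distances in units of $D$. Append three blocks to every point, with independent randomness for each point of each copy.

1. The first block has $32D$ bits. For an $A$-point, each is $1$ with probability $1/4$. For a $B$-point, all are $0$. The expected contribution is $0$, $8$ or $12$, according to the column.
2. The second block has four segments of $5D$ bits. A point of copy $i$ has ones exactly in segment $i$. This contributes $10$ between different copies.
3. The third block has $2KD$ uniform bits. Its expected contribution is $K$.

Hoeffding's inequality and a union bound over all pairs give the stated error. ∎

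All distances in $X$ lie between $K-1$ and $K+24$. The spread is therefore at most $1+\sigma$, for any given $\sigma>0$, once $K$ is large. Below we use
$$\epsilon_0=\frac{\eta}{4(K+12)} .$$
Euclidean distances between Boolean points are square roots of $\ell_1$ distances. Hence both lower bounds carry over to $\ell_2$, with any $\epsilon$ satisfying $(1+\epsilon)^2\le1+\epsilon_0$.

### 3.2 $k$th-Smallest Nearest Neighbor Distance

Each point has a distance to its nearest neighbor. The task is to approximate the $k$th smallest of these $n$ numbers within a factor $1+\epsilon$, where $k$ is part of the input. The lower bound is a gap version of the idea in [Wil18] of making the points on one side mutually distant.

**Theorem 3.** *The approximate $k$th-smallest nearest neighbor distance is uniformly subquadratic if and only if OVC is false. Under OVC, it has no saving even on Boolean inputs of dimension $O(\log n)$.*

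*Proof.* Take an instance of Pair with $|B|\ge2$, and keep only one copy in Lemma 7. Every $B$-point has a neighbor within $K+1+\eta/8$. The nearest neighbor distance of an $A$-point $a$ is within $\eta/8$ of $K+8+\min_{b\in B}\beta(a,b)$.

For $k=|B|+1$, the answer is therefore at most $K+8+t+\eta/8$ if a close pair exists. It is at least $K+8+t+7\eta/8$ if all pairs are far. The ratio of these values exceeds $(1+\epsilon_0)^2$, so Lemma 5 gives the lower bound.

Conversely, suppose OV can be solved in time $O(n^{2-\delta})$ for every $c$. For a radius $r$, apply Lemma 4. We mark every point that is close to another point, as follows.

Split the points into blocks of size about $\sqrt n$, and handle pairs inside a block by brute force. For each ordered pair of distinct blocks, use Lemma 6 to find and mark an unmarked point of the first that is close to a point of the second. Repeat until there is none. There are $O(n)$ successful calls and $O(n)$ unsuccessful ones, so the time is $\tilde O(n^{2-\delta/4})$.

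Let $v$ be the true answer. If $r\ge v$, at least $k$ points are marked. If at least $k$ points are marked, then $v<(1+\epsilon)r$.

It remains to choose the radii. Project the input onto a vector with independent Cauchy entries for $\ell_1$, or Gaussian entries for $\ell_2$. With probability $1-O(n^{-2})$, no distance changes by more than a factor $n^4$. Solving the projected problem by sorting thus determines $v$ up to a factor $n^4$. This leaves $O(\log n)$ powers of $1+\epsilon$ to try, and the smallest that marks at least $k$ points is within a factor $1+\epsilon$ of $v$. ∎

### 3.3 Approximate Greedy Permutations

For an ordering $\pi_1,\pi_2,\dots$ of $X$, let $\Pi_i=\{\pi_1,\dots,\pi_i\}$. Let $\operatorname{cov}(\Pi_i)$ be the largest distance from a point of $X$ to $\Pi_i$. Let $\operatorname{sep}(\Pi_i)$ be the smallest distance within $\Pi_i$, with $\operatorname{sep}(\Pi_1)=\infty$.

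**Definition 3** ([EHS15]). The ordering is *$(1+\epsilon)$-greedy* if there are radii $r_1\ge r_2\ge\cdots$ with $r_i\le\operatorname{cov}(\Pi_i)\le(1+\epsilon)r_i$ and $\operatorname{sep}(\Pi_i)\ge r_i$ for all $i$.

This is equivalent to
$$\operatorname{cov}(\Pi_i)\le(1+\epsilon)\operatorname{sep}(\Pi_i)\qquad\text{for all }i.\tag{1}$$
To recover the radii from (1), take $r_i=\operatorname{cov}(\Pi_i)/(1+\epsilon)$.

#### Lower Bound

We would like the permutation to list all of $A$ and then reveal the point of $B$ that is farthest from $A$. But Definition 3 does not prescribe the first point, nor does it require the next point to be nearly farthest. With a single copy, a permutation can start in $B$ and reveal nothing.

This is why Lemma 7 has four copies. The $B$-points of different copies are close enough to exclude each other from early prefixes, yet too distant to cover each other's $A$-points.

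**Theorem 4.** *Assume HSC. For all $\delta,\sigma>0$ there is a constant $\epsilon>0$ such that no algorithm computes a $(1+\epsilon)$-greedy permutation of $n$ points in $\ell_1$ or $\ell_2$ in time $\tilde O(n^{2-\delta})$. This holds even for subsets of $\{0,1\}^{O(\log n)}$ with spread at most $1+\sigma$.*

*Proof.* Take $c,\eta$ from Lemma 5, and consider an instance of Cover with $A,B\ne\emptyset$. Build $X$ by Lemma 7, with $K$ large enough for spread $1+\sigma$. Compute a $(1+\epsilon_0)$-greedy permutation of $X$ in $\ell_1$.

For each of the four copies, take its first $B$-point in the permutation and compare it with all of $A$. This takes time $\tilde O(n)$. We report an uncovered point if one of these four points is close to no point of $A$.

If every $b\in B$ is close to some $a\in A$, we correctly report nothing. So suppose that some $b^*\in B$ is far from all of $A$.

*Step 1: two copies list all their $A$-points before any of their $B$-points.* Let $\rho=K+11.5$, and let $i$ be the largest index with $\operatorname{sep}(\Pi_i)\ge\rho$.

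Any two $B$-points, from any copies, are at distance at most $K+11+1/8<\rho$. So $\Pi_i$ contains at most one $B$-point. Consequently $i<|X|$, and $\Pi_{i+1}$ contains at most two $B$-points. We can therefore fix two copies that have no $B$-point in $\Pi_{i+1}$.

By (1) and the choice of $i$,
$$\operatorname{cov}(\Pi_{i+1})<(1+\epsilon_0)\rho<K+11.75 .$$
An $A$-point is at distance at least $K+12-1/8$ from every other point of $X$, except for the $B$-points of its own copy. Hence all $A$-points of the two fixed copies belong to $\Pi_{i+1}$.

*Step 2: the first $B$-point from these two copies is close to no point of $A$.* Call this point $\pi_j$, so $j>i+1$. The prefix $\Pi_j$ contains no $B$-point of the other fixed copy. Consider $b^*$ in that other copy.

- Its distance to each $A$-point of its own copy is at least $K+8+t+7\eta/8$.
- Its distance to each point of a different copy is at least $K+10-\eta/8$, which is larger because $t+\eta\le1$.

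Therefore
$$\operatorname{cov}(\Pi_j)\ge K+8+t+7\eta/8 .$$

Suppose $\pi_j$ were close to some $a\in A$. By Step 1, the image of $a$ in the copy of $\pi_j$ lies in $\Pi_j$. This gives $\operatorname{sep}(\Pi_j)\le K+8+t+\eta/8$, and so
$$(1+\epsilon_0)\operatorname{sep}(\Pi_j)<K+8+t+3\eta/8 .$$
This contradicts (1).

The point $\pi_j$ is one of the four points we test, so the reduction decides Cover. Since $|X|\le8n$, the theorem follows from Lemma 5. ∎

#### Converse

We now show that Hitting Set and closest pair are the only obstacles. The outer loop over decreasing radii is that of [EHS15, ARWW19]. Those algorithms find all points covered by the earlier centers at every radius. Lemma 3 instead needs only a few searches for an uncovered point.

**Theorem 5.** *Approximate greedy permutations are uniformly subquadratic if and only if closest pair is uniformly subquadratic and HSC is false.*

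*Proof.* Suppose greedy permutations are uniformly subquadratic. Then HSC is false by Theorem 4.

To solve closest pair, apply Lemma 4 and check for repeated strings. If there are none, the spread is $O(\log n)$. Compute a $(1+\epsilon)$-greedy permutation, and let $\lambda$ be the distance from $\pi_n$ to its nearest neighbor. The smallest distance in the set is $\min\{\lambda,\operatorname{sep}(\Pi_{n-1})\}$. Since $\lambda=\operatorname{cov}(\Pi_{n-1})$, inequality (1) places this minimum in $[\lambda/(1+\epsilon),\lambda]$. For small enough $\epsilon$, this distinguishes close from far.

Conversely, let $\delta\in(0,1]$ be such that closest pair has saving $\delta$ and HS can be solved in time $O(n^{2-\delta})$ for every $c$. By Lemma 6, a search takes time $\tilde O(n^{2-\delta/2})$. With $\gamma=\delta/4$, Lemma 3 then takes time $\tilde O(n^{2-\delta^2/12})$, including its searches.

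Choose $\pi_1$ arbitrarily. Let $S_0=\{\pi_1\}$, let $\rho_0=\operatorname{cov}(S_0)$, and let $\rho_j=\rho_0/(1+\epsilon)^j$. We maintain
$$\operatorname{sep}(S_j)>\rho_j\qquad\text{and}\qquad\operatorname{cov}(S_j)\le(1+\epsilon)\rho_j .$$

In round $j$, apply Lemma 4 with radius $\rho_j$. All pairs of $S_{j-1}$ become far, because $\rho_{j-1}=(1+\epsilon)\rho_j$. Lemma 3, with $S=S_{j-1}$ and $U=X\setminus S_{j-1}$, extends $S_{j-1}$ to a set $S_j$ that satisfies both inequalities. Append the new points in any order.

A prefix created in round $j$ has separation above $\rho_j$ and covering radius at most $(1+\epsilon)\rho_{j-1}=(1+\epsilon)^2\rho_j$. By (1), the ordering is $(1+\epsilon)^2$-greedy, and we may rescale $\epsilon$.

All points are listed after $O(1+\log\Phi)$ rounds. To keep the total failure probability small, we stop after $n$ rounds. If points remain at that time, then $\log\Phi=\Omega(n)$, and the exact $O(dn^2)$ time algorithm fits within the budget. Thus greedy permutations have saving $\delta^2/12$. ∎

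## 4 Conclusion & Future Work

Under HSC and OVC respectively, the exponent for approximate greedy permutations and for $k$th-smallest nearest neighbor distances must approach $2$ as $\epsilon$ tends to $0$. Theorems 3 and 5 also bear on the suggested link between greedy permutations and all nearest neighbors. A reduction from the latter to the former that preserves uniformly subquadratic time would show that such algorithms for closest pair and Hitting Set together refute OVC. We know of no such implication.

Two questions remain. Can a saving for nets, or equivalently for closest pair, be ruled out without an assumption on codes? And how quickly must the improvement over exponent $2$ vanish with $\epsilon$? Our bounds give no rate, because the conjectures do not say how $c$ depends on $\delta$. They also concern the permutation itself, and do not apply to algorithms that approximate $k$-center by other means.

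## A Proof of Lemma 5

We use [Rub18, Theorem 3.1]. For every $T\in[2,m]$ there is a computationally efficient protocol in which Alice holds $a\subseteq[m]$ and Bob holds $b\subseteq[m]$. Merlin sends Alice $O(m\log T/T)$ bits, the players toss $O(\log m)$ shared coins, and Bob sends Alice $O(T\log T)$ bits. If $a\cap b=\emptyset$, some message of Merlin makes Alice always accept. Otherwise she accepts every message with probability at most $1/2$.

Suppose that, for some $\delta\in(0,1]$, Pair or Cover can be solved in time $\tilde O(n^{2-\delta})$ for all $c$ and $\eta$. Take an instance of OV or HS, respectively, with universe size $m=O(\log n)$. Choose the constant $T$ so that Merlin has at most $n^{\delta/4}$ messages. Let $J$ be the number of Bob's messages, which is a constant.

Index coordinates by pairs $(\omega,j)$ of a coin outcome and a message of Bob. Let $y_b$ have a $1$ at $(\omega,j)$ if Bob sends $j$ on coins $\omega$. For each message $\mu$ of Merlin, let $x_{a,\mu}$ have a $1$ at $(\omega,j)$ if Alice accepts on $a,\mu,\omega,j$. Append to $x_{a,\mu}$ its complement, and append to $y_b$ as many zeros. Then
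$$\beta(x_{a,\mu},y_b)=\frac{J+1-2\Pr[\text{Alice accepts}]}{2J}.$$
If $a$ and $b$ are disjoint, this equals $1/2-1/(2J)$ for some $\mu$. Otherwise it is at least $1/2$ for all $\mu$.

Sampling $O(J^2\log n)$ coordinates preserves all these values up to $1/(8J)$, with high probability. Set $t=1/2-3/(8J)$ and $\eta=1/(4J)$. A disjoint pair $(a,b)$ now yields at least one close pair, and an intersecting pair yields only far pairs.

Hence Pair on the new points decides OV. Likewise Cover decides HS: the point $y_b$ is far from all $x_{a,\mu}$ if $b$ intersects every $a$, and is close to one of them otherwise. There are at most $n^{1+\delta/4}$ points on each side, so the total time is $\tilde O(n^{2-\delta/2})$. This holds for every universe size $O(\log n)$, contradicting the respective conjecture. The reduction itself uses no advice, so it also proves the non-uniform statement. ∎

## B Proof of Lemma 6

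Split the coordinates into $q=\lceil D/\ell\rceil$ groups of at most $\ell$ coordinates. Choose the constant $\ell$ so large that $(\ell+1)^q=O(n^{\delta/4})$. A *profile* is a vector $p\in\{0,\dots,\ell\}^q$ with $\sum_ip_i\le tD$.

The universe consists of the pairs $(i,y)$, where $y$ is a string on group $i$. Its size is at most $2^\ell q=O(\log n)$. Writing $a_i$ and $b_i$ for the restrictions to group $i$, define
$$Y_b=\{(i,b_i):i\le q\},\qquad Z_{a,p}=\{(i,y):\|a_i-y\|_1\ne p_i\}.$$
These sets are disjoint exactly when $\|a_i-b_i\|_1=p_i$ for all $i$. Therefore $a$ and $b$ are close if and only if $Y_b\cap Z_{a,p}=\emptyset$ for some profile $p$.

On the lists $(Z_{a,p})$ and $(Y_b)$, OV thus decides whether some $b$ is close to some $a$. On the same lists, HS decides whether some $b$ is close to no $a$. After padding by repetition, both lists have length $O(n^{1+\delta/4})$, so either test takes time $\tilde O(n^{2-\delta/2})$. Repeatedly halving $B$ finds the required point with $O(\log n)$ tests. ∎
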